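# Optimal Embedding Learning Rate at a Fixed Horizon: μP Survives Large Vocabularies with Predictable Bigrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory behind the Maximal Update Parametrization (μP) sends the width $d$ to infinity with the vocabulary size $m$ fixed, whereas language models have $m\gg d$. From one sign step in a linear model, Hayou and Liu argued that large vocabularies require a different scaling of the embedding learning rate (LR). We study this question for pre-norm transformers with μP initialization, trained on cross-entropy for any fixed number of infinite-batch Adam steps. Adam's stabilizer is zero in the token layers and positive in the hidden layers.

For bounded context length and bounded hidden and output LR constants, we prove that the loss is within $\mathrm{poly}(K)\,d^{-c}$ of its infinite-width limit, in expectation. The bound holds for every $m\le e^d$ and every embedding LR in $[0,\infty)$. Here $K$ is an explicit branching factor of the bigram distribution, and $m$ does not otherwise appear. When $K=d^{o(1)}$, the tuned embedding LR therefore transfers to all larger widths, and no width-dependent rule asymptotically improves on it. In the linear model, without momentum and with a unigram output bias, we show that the threshold $K=d^{o(1)}$ is sharp for convergence to the limit at all fixed horizons.

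## 1 Introduction

Hyperparameters of large language models are commonly tuned on a narrow model and reused on a wide one. The justification offered by μP [2, 3] is that both models are close to one infinite-width limit. That limit is taken with a fixed vocabulary, so it describes networks that are much wider than their vocabulary. Real models are in the opposite situation.

Hayou and Liu [1] identified this gap. They computed the size of one SignSGD update in a linear model with square loss and found a large-vocabulary regime. They proposed an embedding-to-hidden LR ratio of order $\sqrt d$ in place of μP's ratio of order $d$. They expected their analysis to extend to Adam, to transformers, and to any fixed number of steps. The empirical evidence is mixed: [1, 4] favor a smaller embedding LR, while [5] attribute most of μP's benefit to its large one. We ask when μP's limit, and hence its embedding LR, remains valid for $m\gg d$.

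**μP and related works.** Tensor Programs [6, 7] give the μP limit under Adam for a fixed finite computation and a smooth update rule. LR transfer has been proved for linear MLPs [8], and transfer rates for MLPs with polynomial activations [9]. Quantitative finite-width and coupling bounds appear in [10–13], and uniform depth and head limits under AdamW in [14]. Growing vocabularies have been analyzed in bigram models [15, 16].

To our knowledge, none of these works controls the training of a transformer uniformly in its vocabulary. There are two obstacles. The computation involves far more than $d$ vectors. Also, Adam turns the tiny gradients of rare tokens into updates of order one, through a discontinuous map.

We prove three results, all at a fixed horizon and in the setting of Section 2.

- **A vocabulary-free limit theorem** (Theorem 1). For $m\le e^d$, the finite-width error of a transformer trained in all layers depends on the language only through a bigram statistic $K$ and the context length. The bound is uniform over the whole half-line of embedding LRs.
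- **Transfer of the embedding LR** (Theorem 2). When this error is small, the tuned embedding LR transfers. Polynomially vanishing embedding LRs act like a frozen embedding, and polynomially diverging ones cannot beat a bigram model. For bounded $K$ and context length and a small common LR constant, μP strictly beats the $\sqrt d$ ratio at μP initialization.
- **Sharpness in the linear model** (Theorem 3). For every $\gamma>0$, the limit can be wrong by a constant at some fixed horizon, for a four-token language with $K\le d^\gamma$. The example uses a unigram bias and no momentum.

## 2 Neural Parametrization and Training Setup

**Notation.** For $v,w\in\mathbb R^d$, let $\langle v,w\rangle=d^{-1}\sum_a v_aw_a$ and $\|v\|^2=\langle v,v\rangle$. RMS normalization is $\tilde z=z/\sqrt{\epsilon_0+\|z\|^2}$, with $\epsilon_0>0$.

**Data.** A language $\mathcal D$ is a distribution of $(x_1,\dots,x_n,y)\in[m]^{n+1}$. As in stationary text, all coordinates have the same marginal $\alpha$, with every $\alpha_i>0$.

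**Model.** Start from $z_s=E_{x_s}\in\mathbb R^d$. Each of $L$ blocks has its own six $d\times d$ matrices and applies

$$
\begin{aligned}
z_s&\leftarrow z_s+A_o\sum_{s'\le s}\operatorname{softmax}_{s'}\big(\langle A_q\tilde z_s,A_k\tilde z_{s'}\rangle+B_{ss'}\big)A_v\tilde z_{s'},\\
z_s&\leftarrow z_s+A_2\,\phi(A_1\tilde z_s).
\end{aligned}
$$

The $B_{ss'}$ are arbitrary fixed positional biases. The activation satisfies $|\phi(t)|\le|t|$ and has a bounded Lipschitz derivative, as GeLU does. The prediction and loss are

$$
h=\tilde z_n,\quad f_j=\langle W_j,h\rangle,\quad Z=\sum_j u_je^{f_j},\quad p_j=\frac{u_je^{f_j}}Z,\quad \mathcal L=-\mathbb E_{\mathcal D}\log p_y .
$$

The positive probability vector $u$ is a frozen output bias. Uniform $u$ means no bias, and $u=\alpha$ is the unigram bias.

**Optimizer.** As in [1], the batch is infinite. Let $g_r$ be $d$ times the partial derivative of $\mathcal L$ in a given weight at step $r$. Adam's direction is

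$$
Q_t^\epsilon(g_0,\dots,g_t)=\frac{\sum_{r\le t}w_{t,r}\,g_r}{\sqrt{\epsilon^2+\sum_{r\le t}w'_{t,r}\,g_r^2}},\qquad
w_{t,r}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^{t+1}}.
$$

Here $w'$ is defined in the same way from $\beta_2$, with $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $0/0=0$. Initial weights are independent and follow μP.

| Weights | Initialization | Update |
|---|---|---|
| Embedding $E_i$ | $\mathcal N(0,I_d)$ | $-\eta_E\,Q_t^0$ |
| Hidden $A$ | $\sigma_A\bar A$, entries of $\bar A$ i.i.d. $\mathcal N(0,1/d)$ | $-(\eta_H/d)\,Q_t^{\epsilon_H}$, with $\epsilon_H>0$ |
| Output $W_j$ | $\mathcal N(0,I_d)$ | $-\eta_W\,Q_t^0$ |

The effective output weights $W_j/d$ have variance $d^{-2}$ and LR $\eta_W/d$. The token layers use $\epsilon=0$, so even the rarest token receives a normalized update. The embedding-to-hidden LR ratio is $d\eta_E/\eta_H$. A ratio of $\sqrt d$ thus means $\eta_E=\eta_H/\sqrt d$.

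Write $\mathcal L_d(\eta_E,\eta_H,\eta_W)$ for the loss after $T\ge1$ steps. Its deterministic infinite-width counterpart $\mathcal L_\infty$, for the same language, is constructed in Appendix A.

Constants $C,c>0$ may change from line to line. They depend only on $T,L,\phi,(\sigma_A),\beta_1,\beta_2,\epsilon_0,\epsilon_H$, and never on $m,n,\mathcal D,u$ or the LRs.

## 3 Theoretical Analysis

We start with some intuition. Take the linear model $f_j=\langle W_j,E_x\rangle$, and let $r$ be the next-token distribution minus $u$. One sign step moves the logits by about $\eta_E\sqrt{2/\pi}\,r/|r|_2$, plus noise of size $\eta_Ed^{-1/2}$ in each logit.

The root mean square of this change over the vocabulary has order $\eta_E\sqrt{1/m+1/d}$. This is the formula of [1], and it tends to zero. However, the first-order decrease in cross-entropy is $\eta_E\sqrt{2/\pi}\,|r|_2$. It stays of order one whenever the token has a few likely successors, however large $m$ is.

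**The branching factor.** Let $\pi_{ij}=\mathbb P(x_n=i,y=j)$ and

$$
\Lambda^2=1+\sum_{\text{blocks}}(\sigma_o^2\sigma_v^2+\sigma_2^2\sigma_1^2),\qquad
\Delta_{ij}=\operatorname{dist}\big(\pi_{ij},\,[\alpha_iu_j/\Lambda,\ \Lambda\alpha_iu_j]\big).
$$

For example, $\Lambda=\sqrt2$ when $\sigma_o=\sigma_2=(2L)^{-1/2}$ and $\sigma_v=\sigma_1=1$. Define

$$
K=\max\left\{\max_i\frac{\alpha_i^2}{\sum_j\Delta_{ij}^2},\ \ \max_j\frac{(\alpha_j+u_j)^2}{\sum_i\Delta_{ij}^2}\right\}.
$$

We assume $K<\infty$. If $\alpha=u$ is uniform and every token has $k\ll m$ equally likely successors and predecessors, then $K\asymp k$.

**Lemma 1 (Predictable bigrams).** *Suppose that, for some $\rho>0$ and every token $j$:*

1. *some $k$ has $\mathbb P(y=k\mid x_n=j)\ge\Lambda u_k+\rho$;*
2. *some $i$ has $\mathbb P(x_n=i\mid y=j)\ge\Lambda\alpha_i+\rho$;*
3. *if $u_j>\alpha_j$, some $i'$ has $\mathbb P(x_n=i'\mid y=j)\le\alpha_{i'}/\Lambda-\rho$.*

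*Then $K\le4/\rho^2$.*

*Proof.* The first condition gives $\Delta_{jk}\ge\rho\alpha_j$. If $\alpha_j\ge u_j$, the second gives $\Delta_{ij}\ge\rho\alpha_j$. Otherwise the third gives $\Delta_{i'j}\ge\rho u_j$. ∎

In words, each token has a likely successor, a likely predecessor, and a common token that seldom precedes it. No lower bound on the rarest frequency is needed.

For instance, take Zipf frequencies $\alpha_i\propto1/i$ and uniform $u$. Let the next token be resampled from $\alpha$ with probability $1/(2\Lambda)$, and repeated otherwise. For large $m$, the lemma applies with $\rho=\alpha_2/(2\Lambda)$, so $K=O(\log^2m)$.

### 3.1 Analysis with Adam

Let $R\ge\max\{3,\,K,\,n,\,\eta_H,\,e^{\eta_W}\}$.

**Theorem 1 (Vocabulary-free limit).** *In the setting of Section 2, for every $m\le e^d$,*

$$
\sup_{\eta_E\ge0}\ \mathbb E\,\big|\mathcal L_d(\eta_E,\eta_H,\eta_W)-\mathcal L_\infty(\eta_E,\eta_H,\eta_W)\big|\le R^Cd^{-c}.
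$$

The error vanishes whenever $R=d^{o(1)}$. This covers every polynomial vocabulary when $K$ is polylogarithmic in $m$, and exponential vocabularies when $K$ is bounded.

The proof is in Appendix B and rests on three observations.

- Scale invariance lets us divide each token's gradient by its natural scale. Every sum over tokens or contexts then becomes an average of bounded vectors, which can be subsampled. Training is thereby compressed to a computation whose size is independent of $m$.
- Adam's denominator remembers the first gradient. Its singularity is controlled at every later step by anti-concentration at step zero. The residual stream supplies this anti-concentration, at scale $K^{-1/2}$.
- For very large $\eta_E$, the first update dominates the residual stream. This lets us cover the whole half-line.

Now fix $\eta_H,\eta_W$ and write $F_d(\eta_E)=\mathbb E\,\mathcal L_d(\eta_E,\eta_H,\eta_W)$. Infima are over $[0,\infty)$, and $H(y\mid x_n)$ is the loss of the best bigram model.

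**Theorem 2 (Optimal embedding LR).** *In the setting of Section 2, let all widths be at least $\log m$.*

**(a) Transfer.** *If $F_{d_0}(\hat\eta)\le\inf F_{d_0}+\delta$, then for every $d\ge d_0$,*
$$F_d(\hat\eta)\le\inf F_d+\delta+R^Cd_0^{-c}.$$

**(b) Other scalings degenerate.** *We have*
$$
|F_\infty(\eta_E)-F_\infty(0)|\le R^C\eta_E^{c},\qquad
F_\infty(\eta_E)\ge H(y\mid x_n)-R^C\eta_E^{-c}\quad(\eta_E\ge1),
$$
*where the first bound holds for all $\eta_E\ge0$. Suppose also that tuning beats both the frozen embedding and the best bigram model by some $\delta\in(0,1)$, that is, $\inf F_\infty\le\min\{F_\infty(0),H(y\mid x_n)\}-\delta$. Then for $d\ge(R/\delta)^C$, every $\eta_E$ with $F_d(\eta_E)\le\inf F_d+\delta/2$ lies in $[(\delta/R)^C,(R/\delta)^C]$.*

**(c) Comparison with the $\sqrt d$ ratio.** *Take $R=\max\{3,K,n\}$ and $0<\eta\le R^{-C}$. Then*
$$
\mathbb E\,\mathcal L_d(\eta/\sqrt d,\eta,\eta)-\mathbb E\,\mathcal L_d(\eta,\eta,\eta)\ge\frac{c\,\eta}{\sqrt K}-R^Cd^{-c}.
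$$

For fixed $R$, $\delta$ and $\eta_H>0$, part (b) says that the optimal embedding-to-hidden ratio is $\Theta(d)$, with constants independent of the vocabulary.

### 3.2 Where the Limit Breaks Down

Consider the linear model of [1] with cross-entropy loss. Thus $n=1$, $h=E_x$ without normalization, and $\Lambda=1$.

**Theorem 3 (Sharp threshold in the linear model).**

**(a)** *For $m\le e^d$ and $\eta_E,\eta_W\le1$, we have $\mathbb E|\mathcal L_d-\mathcal L_\infty|\le(3+K)^Cd^{-c}$.*

**(b)** *Let $\beta_1=0$, $\eta_E=1$ and $\eta_W=0$. For every $T\ge1$ and all large $d$, there is a language with $m=4$, $u=\alpha$ and $K=8d^{2/(2T-1)}$ such that $\mathcal L_d\ge\mathcal L_\infty+c$ with probability tending to one.*

In this model, $K=d^{o(1)}$ suffices at every fixed horizon, and no condition $K\le d^\gamma$ does. A small vocabulary is neither necessary nor sufficient for the limit to be accurate.

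## 4 Discussion and Limitations

At a fixed horizon, a large vocabulary does not by itself invalidate μP's embedding LR. Our results are consistent with the one-step embedding formula of [1]. They show that this formula does not determine the optimal LR under cross-entropy.

The experiments in [1, 4] use long runs with minibatches, and the parametrization proposed in [1] also changes the initialization. We prove nothing about those settings.

Our exponents are not optimized, and Theorem 3 shows that in the linear model they must deteriorate with $T$. The bound on $\eta_W$ allows logits of size $o(\log d)$, which is most natural with a unigram bias. We treat one attention head and untied embeddings. Finally, $K$ is a worst case over tokens, and we have not measured it on real corpora.

## A Infinite-Width Analysis and μP

### A.1 The limiting network

Let $\Omega$ be the product space of countably many independent standard Gaussians, and let $\mathcal H=L^2(\Omega)$. Split the Gaussians into disjoint infinite groups. One group supplies all initial $E_i$ and $W_j$, with infinitely many to spare.

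Each hidden matrix receives two further groups, and isometries $S,S'$ from $\mathcal H$ onto their respective closed linear spans. Set
$$\bar A=S+S'^*,\qquad \bar A^*=S'+S^*.$$
This is the multiplication rule of [6] in operator form. See [13, 17] for related representations.

At $d=\infty$, vectors are elements of $\mathcal H$ and coordinates are points $a\in\Omega$. Write $\operatorname{avg}_a$ for the average over $[d]$ or the integral over $\Omega$. At every width, a hidden update $Q(a,a')/d$ is read as the operator $v\mapsto\operatorname{avg}_{a'}Q(\cdot,a')v(a')$. We define $\mathcal L_\infty$ by running the forward pass, the backpropagation formulas and Adam in $\mathcal H$.

Backpropagation, with respect to $\langle\cdot,\cdot\rangle$, starts from $Z^{-1}\sum_ju_je^{f_j}W_j-W_y$. It passes through a normalization by
$$b\mapsto b/\nu-\langle z,b\rangle z/\nu^3,\qquad \nu=\sqrt{\epsilon_0+\|z\|^2},\tag{1}$$
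a map of norm at most $1/\nu$.

Let $b_s$ be the backward vector at the embedding in position $s$. Let $v_s^A$ be the input of $A$, and $b_s^A$ the backward vector at its output. Since $Q^0$ is scale invariant, we may use the gradients

$$
\begin{gathered}
g_i^E=\sum_s\mathbb E_{\mathcal D}[b_s\mid x_s=i],\qquad
g_j^W=\frac{u_j\,\mathbb E_{\mathcal D}[e^{f_j}h/Z]-\alpha_j\,\mathbb E_{\mathcal D}[h\mid y=j]}{u_j+\alpha_j},\\
G^A(a,a')=\sum_s\mathbb E_{\mathcal D}[b_s^A(a)v_s^A(a')].
\end{gathered}\tag{2}
$$

The first two are the true gradients divided by $\alpha_i$ and $u_j+\alpha_j$. With $\mathcal L_u=-\mathbb E_{\mathcal D}\log u_y$, we also have
$$\mathcal L-\mathcal L_u=\mathbb E_{\mathcal D}[\log Z-f_y].\tag{3}$$

**Lemma 2 (First gradients).** *At $d=\infty$ and step zero, every $g_i^E$ and $g_j^W$ is a centered Gaussian of variance at least $c/K$.*

### A.2 Programs and compressible quantities

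Assume $d\ge\log m$ from now on. Let $\mathcal G$ be the event that all $\|\bar A\|_{\rm op}\le3$ and all initial $\|E_i\|,\|W_j\|\le4$. It always holds at $d=\infty$.

The events $\{\|\bar A\|_{\rm op}>2+t\}$ and $\{\|E_i\|>1+t\}$ each have probability at most $e^{-dt^2/2}$. Hence $\mathbb P(\mathcal G^c)\le Ce^{-d/2}$, and the maximum initial token norm has bounded moments of each order. Put
$$|X|_d=\big(\mathbb E[\|X\|^2\mathbf 1_{\mathcal G}]\big)^{1/2}.$$
Scalars are identified with constant vectors.

A **program** starts from a list of initial token vectors and the constants
$$\theta=\big(\eta_E/(1+\eta_E),\ \eta_H,\ \eta_W\big).$$
It extends its list $X$ by alternating two kinds of layers, either of which may be empty.

- A *pair layer* appends the components of $a\mapsto\operatorname{avg}_{a'}\Phi(X(a),X(a'))$. This is the nonlinear outer product of [7]. It includes entrywise maps and means.
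- A *matrix layer* appends vectors $\bar Ax$ or $\bar A^*x$, for vectors $x$ already listed. These $x$ are its *queries*.

The output is one listed vector. The *depth* is the number of layers. The *size* is at most $N\ge3$ if $N$ bounds the length of the list, $|\theta|$, every $|\Phi(0)|$ and every Lipschitz constant of a $\Phi$. A superscript indicates the width.

**Lemma 3 (Programs of bounded depth).** *For a program $P$ of size at most $N$,*
$$\|P^{\infty}\|_{L^4}\le N^C,\qquad \big|\,\|P^d\|-\|P^\infty\|\,\big|_d\le N^Cd^{-c},$$
*where $C,c$ depend only on the depth.*

A *quantity* is a vector defined at every width from the initial weights and $\theta$. It is **$C$-compressible** if $\|X\|\le R^C$ on $\mathcal G$ and the following holds. For each $\delta\in(0,1)$, put $N=(R/\delta)^C$. There is a random program $P$ of depth at most $C$ and size at most $N$, with output entries bounded by $N$, such that
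$$|X-P|_d\le\delta\qquad\text{for all }d\in[N,\infty]\text{ and all allowed }\theta.$$
The program is drawn independently of the weights, and its law does not depend on $d$ or $\theta$. The expectation includes this draw. A family is *compressible* if one $C$ works for all its members.

**Lemma 4 (Consequences).** *Let $X$ be compressible. If $\chi$ is $M$-Lipschitz, with $M\ge1$ and $|\chi(0)|\le M$, then*
$$\big|\,\|\chi(X^d)\|-\|\chi(X^\infty)\|\,\big|_d\le(RM)^Cd^{-c}.$$
*If $X$ is a scalar, then*
$$|X^d-X^\infty|_d\le R^Cd^{-c},\qquad |X^\infty(\theta)-X^\infty(\theta')|\le R^C|\theta-\theta'|^c.$$

**Lemma 5 (Closure).** *The initial token vectors and the entries of $\theta$ are compressible. So are the following, when built from compressible families. The new exponent depends only on the old ones and the fixed constants.*

1. *An average $\mathbb E_\xi X_\xi$ under any deterministic law independent of $d,\theta$.*
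2. *An entrywise function of at most $R^C$ quantities, with Lipschitz constant and value at zero bounded by $R^C$.*
3. *The inner product $\langle X,Y\rangle$, and the entrywise product $XY$ if $\|X\|_{L^\infty}\le R^C$ on $\mathcal G$.*
4. *$\bar AX$ and $\bar A^*X$.*
5. *$\operatorname{avg}_{a'}Q_t^{\epsilon_H}(G_0,\dots,G_t)(\cdot,a')X(a')$, where $G_r=\mathbb E_\xi\, b_{r,\xi}\otimes v_{r,\xi}$ and $t<T$.*
6. *$Q_t^0(g_0,\dots,g_t)$ for $t<T$, provided $g_0^\infty$ is Gaussian with variance at least $c/R$.*

## B Proofs

The proofs of the theorems use Lemmas 2–5, which are proved in Section B.4. We first record two estimates.

By Cauchy–Schwarz, $|Q_t^\epsilon|\le C$. Moreover, $Q_t^\tau$ is $C/\tau$-Lipschitz. Put $\chi_\tau(g)=\min\{1,\tau/|g|\}$, which is $1/\tau$-Lipschitz. Since $w'_{t,0}>0$,
$$|Q_t^0(g_0,\dots,g_t)-Q_t^\tau(g_0,\dots,g_t)|\le C\chi_\tau(g_0).\tag{4}$$

Suppose $g_0$ is compressible and $g_0^\infty$ is Gaussian with variance at least $c/R$. Its density is at most $C\sqrt R$, and $\int\chi_\tau^2=4\tau$. For $\tau\le1$, Lemma 4 therefore gives
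$$|\chi_\tau(g_0)|_d\le CR^{1/4}\tau^{1/2}+(R/\tau)^Cd^{-c}.\tag{5}$$

### B.1 Proof of Theorem 1

**Step 1: bounds that do not depend on $\eta_E$.** Adam's directions are bounded. Hence, on $\mathcal G$ and for $t\le T$,
$$\|A_t\|_{\rm op}\le R^C,\qquad |f_j|\le\|W_{j,t}\|\le4+C\eta_W\le C\log R.$$
Thus $e^{f_j},Z\in[R^{-C},R^C]$. Each residual branch starts with a normalization, so its output and its Jacobian have norm at most $R^C$. Every backward signal also passes through the final normalization. By (1),
$$\|z_n-E_{x_n,t}\|\le R^C,\qquad \|b_s\|\le\frac{R^C}{1+\|E_{x_n,t}\|},\tag{6}$$
where $z_n$ is the final residual vector.

**Step 2: bounded embedding LR.** Consider the run with embedding LR $\min\{\eta_E,R\}$, which is a $(1+R)^2$-Lipschitz function of $\theta$. We prove by induction on $t\le T$ that:

- all $E_{i,t}$ and $W_{j,t}$ are compressible;
- all $A_t$ and $A_t^*$ preserve compressibility.

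Lemma 5 gives the case $t=0$. Suppose the claim holds through step $t$.

The forward and backward passes consist of a bounded number of rounds of the following operations: multiplication by $A_t$ or $A_t^*$, inner products, sums and softmaxes over at most $n$ positions, the map $\phi$, multiplication by $\phi'$ or by scalars, and scalar functions. These scalar functions are $\exp$, $\log$, the reciprocal, and the normalization factors. By Step 1, each is $R^C$-Lipschitz on the relevant interval, and we extend it by constants outside.

The only sums over the vocabulary are $Z$ and $\sum_ju_je^{f_j}W_j$. Both are averages under $u$. Rules 1–3 therefore show that all forward and backward quantities are compressible, uniformly over samples and tokens.

By (2) and rule 1, the token gradients are compressible. Lemma 2 and rule 6 then cover $E_{i,t+1}$ and $W_{j,t+1}$. Each $G^A$ is an average of $(nb_s^A)\otimes v_s^A$ over samples and positions. So rules 4 and 5 cover $A_{t+1}$ and its adjoint. This completes the induction.

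**Step 3: large embedding LR.** Now let $\eta_E\ge1$ be unrestricted, and put $\omega=\max\{\eta_E^{-1},d^{-1}\}$. Call a family *small* if $|X|_d\le R^C\omega^c$ uniformly over its members. Define
$$
\varsigma_i=\operatorname{sign}(g_{i,0}^E),\qquad k_t=\sum_{r<t}\frac{w_{r,0}}{\sqrt{w'_{r,0}}},\qquad
D_{i,t}=\Big\|\frac{E_{i,t}}{\eta_E}+k_t\varsigma_i\Big\|+1-\|\varsigma_i\|.
$$
For $1\le t\le T$ we have $1\le k_t\le C$. We claim that $D_{i,t}$ is small for these $t$.

First, $1-\|\varsigma_i\|\le\|\chi_\tau(g_{i,0}^E)\|$. This is small by (5), with $\tau$ a small power of $\omega$. The case $t=1$ follows from $E_{i,1}=E_{i,0}-\eta_E\varsigma_i$.

Suppose the claim holds through $t$, and let $1\le r\le t$. If $D_{i,r}\le1/2$, then $\|E_{i,r}\|\ge\eta_E/2$. By (6), the backward vectors at step $r$ therefore satisfy
$$\|b_s\|\le R^C(\eta_E^{-1}+D_{x_n,r}).$$
Averaging in (2) shows that $g_{i,r}^E$ is small. By (4),
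$$|Q_r^0(g_0,\dots,g_r)-Q_r^0(g_0,0,\dots,0)|\le C\chi_\tau(g_0)+\frac C\tau\sum_{l=1}^r|g_l|.$$
The right side is small when $\tau$ is a sufficiently small power of $\omega$. Since $Q_r^0(g_0,0,\dots,0)=w_{r,0}(w'_{r,0})^{-1/2}\operatorname{sign}g_0$, the claim follows at $t+1$.

Write $h_t=v/\sqrt{\epsilon_0/\eta_E^2+\|v\|^2}$, with $v=z_n/\eta_E$. By (6), $v$ is within $D_{x_n,t}+R^C/\eta_E$ of $-k_t\varsigma_{x_n}$. The denominator is within a constant times this amount of $k_t$. Since $\|h_t\|\le1$, we conclude that
$$h_t(x)+\varsigma_{x_n}\ \text{ is small for }1\le t\le T.\tag{7}$$

**Step 4: all embedding LRs.** Given $\delta$, choose $M=(R/\delta)^{C_1}$ with $C_1$ large. For $d\ge M$, replacing $\eta_E$ by $\min\{\eta_E,M\}$ changes each $h_t(x)$ by at most $\delta/2$ in $|\cdot|_d$. This follows by applying (7) to both runs, and is trivial for $t=0$.

Step 2, with $M$ in place of $R$, approximates the truncated run to accuracy $\delta/2$. Its program has bounded depth and size $(2M/\delta)^C$. So $h_t(x)$ is compressible over the entire range $\eta_E\in[0,\infty)$.

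By (2), the output weights are computed from their initial values and the $h_r(x)$ alone. The argument of Step 2 makes them compressible, and with them the scalar (3). Lemma 4 bounds the error on $\mathcal G$.

Off $\mathcal G$, use $|\mathcal L-\mathcal L_u|\le2\max_j\|W_{j,T}\|$. By Cauchy–Schwarz, this event contributes at most $R^Ce^{-d/4}$. ∎

### B.2 Proof of Theorem 2

**(a)** Theorem 1 gives $\sup|F_d-F_{d_0}|\le2R^Cd_0^{-c}$, which implies the claim.

**(b)** The first inequality is the Hölder bound of Lemma 4, applied to (3).

For the second, use (7) at $d=\infty$. Replacing $h_T(x)$ by $-\varsigma_{x_n}$ changes every logit by at most $R^C\eta_E^{-c}$. The resulting predictor depends only on $x_n$, so its loss is at least $H(y\mid x_n)$.

For $d\ge(R/\delta)^C$, we have $\sup|F_d-F_\infty|\le\delta/8$. Any $\delta/2$-minimizer of $F_d$ then satisfies
$$F_\infty(\eta_E)\le\min\{F_\infty(0),H(y\mid x_n)\}-\delta/4.$$
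The two inequalities confine it to the stated interval.

**(c)** Let all three LRs be at most $\eta\le1$. At finite width, integrate the gradient along the segment from the initial to the final weights:
$$\mathcal L_d=\mathcal L_d(0,0,0)-\sum_{\bullet\in\{E,H,W\}}\eta_\bullet\int_0^1J_\bullet(\lambda)\,d\lambda.$$
Here $J_\bullet(\lambda)$ pairs the gradient at the point $\lambda$ of the segment with the sum of that group's $T$ Adam directions. Denote these sums by $U_i^E$, $U_j^W$ and $U^A$, with $U^A$ acting as a kernel. Then
$$
J_E=\sum_i\alpha_i\langle g_i^E,U_i^E\rangle,\quad
J_W=\sum_j(\alpha_j+u_j)\langle g_j^W,U_j^W\rangle,\quad
J_H=\sum_{A,s}\mathbb E_{\mathcal D}\langle b_s^A,U^Av_s^A\rangle.
$$

The interpolated weights satisfy the two properties in Step 2 of B.1. So these scalars are compressible, uniformly in $\lambda$. Let $J_\bullet^0$ be their values at $d=\infty$ and $\theta=0$. Lemma 4 and the estimate off $\mathcal G$ yield
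$$\mathbb E\,\mathcal L_d=\mathcal L_u-\sum_\bullet\eta_\bullet J_\bullet^0+O\big(R^C(\eta^{1+c}+d^{-c})\big).$$

At $\theta=0$ the gradients are constant in time, so $U_i^E=T\varsigma_i$. By Lemma 2,
$$J_E^0=T\sum_i\alpha_i\|g_{i,0}^E\|_{L^1}\ge c/\sqrt K.$$
Subtract the expansions of the two runs. The $H$ and $W$ terms cancel, leaving the main term $\eta(1-d^{-1/2})J_E^0$. Taking $\eta\le R^{-C}$ with $C$ large absorbs the $\eta^{1+c}$ error. ∎

### B.3 Proof of Theorem 3

**(a)** All token norms and logits are bounded by $C$ on $\mathcal G$. The proof of Lemma 2 applies with $\nu=1$, and Step 2 of B.1 applies unchanged. Lemma 4 then bounds the error on $\mathcal G$. Off $\mathcal G$, use $|\mathcal L-\mathcal L_u|\le2\max_i\|E_{i,T}\|\max_j\|W_{j,T}\|$.

**(b) Step 1: the language.** Put $\gamma=1/(2T-1)$ and $\rho=d^{-\gamma}\le1/2$. Let $\varphi=(1,-1,0,0)$, $\psi=(0,0,1,-1)$, and
$$\alpha=u=\tfrac12(1-\rho,1-\rho,\rho,\rho),\qquad \pi_{ij}=\alpha_i\alpha_j(1+\varphi_i\psi_j+\psi_i\varphi_j).$$
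Both marginals equal $\alpha$, and the definition gives $K=8/\rho^2$. We work on $\mathcal G$, where all logits are bounded.

The next-token law after token 1 is $(\frac{1-\rho}2,\frac{1-\rho}2,\rho,0)$. Set
$$V=\tfrac12(W_1-W_2),\qquad U=\tfrac12(W_1+W_2),\qquad \zeta_t=\langle V,E_{1,t}\rangle.$$
With $p$ the prediction after token 1 at step $t$, we have $g_{1,t}^E/\rho=\lambda_tV+G_t$, where
$$
\lambda_t=\frac{p_1+p_2}\rho\tanh\zeta_t,\qquad
G_t=\frac{(\rho-p_3-p_4)U+(p_3-\rho)W_3+p_4W_4}\rho.
$$
Since $p_3,p_4\asymp\rho$, the three coefficients of $G_t$ are bounded, and its $W_4$ coefficient is at least $c$.

**Step 2: a scalar recursion.** For deterministic coefficients, let
$$\Psi_t=\mathbb E\big[V\,Q_t^0(\lambda_0V+G_0,\dots,\lambda_tV+G_t)\big],$$
where the expectation is over one coordinate of the independent Gaussians $(V,U,W_3,W_4)$.

The subgraphs of these integrands form one fixed semialgebraic family, so they have finite VC dimension [21]. They have envelope $C|V|$. For a VC-subgraph class with a square-integrable envelope, the expected uniform deviation of a $d$-sample mean is $O(d^{-1/2})$ [22, Theorems 2.6.7 and 2.14.1]. We may thus substitute the actual random coefficients. With probability tending to one,
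$$\zeta_{t+1}=\zeta_t-\Psi_t+O(d^{-1/2}\log d).\tag{8}$$

Let $\Psi_t^\circ$ be $\Psi_t$ with $\lambda_r=0$ for $r<t$, and let $\ell(v)=Cv\log(2+1/v)$. We claim that
$$|\Psi_t-\Psi_t^\circ|\le\ell\big(\max_{r<t}|\lambda_r|\big),\qquad c\min\{1,|\lambda_t|\}\le|\Psi_t^\circ|\le\ell(|\lambda_t|).\tag{9}$$

Homogeneity gives $|Q_t^0(g)-Q_t^0(g')|\le C\min\{1,|g-g'|/|g_0'|\}$. Also, $G_0$ has bounded density and is independent of $V$, and $\Psi_t=0$ when every $\lambda_r=0$. These facts prove both upper bounds.

For the lower bound, assume $\lambda_t>0$ by symmetry. Since $\beta_1=0$, the function $Q_t^0$ is nondecreasing in its last argument. So
$$V\big[Q_t^0(G_0,\dots,G_t+\lambda_tV)-Q_t^0(G_0,\dots,G_t)\big]$$
is nonnegative and nondecreasing in $\lambda_t$, and its mean is $\Psi_t^\circ$. We may therefore assume $\lambda_t\le1$.

For $t\ge1$, consider the event $\{|G_0|\ge c,\ \max_r|G_r|\le C,\ \frac12\le|V|\le1\}$, which has probability at least $c$. On it, the derivative in the last argument is at least $c$ along the segment. For $t=0$, the sign flips with $|V|\ge1/2$ with probability at least $c\lambda_0$. This proves (9).

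**Step 3: amplification.** By the central limit theorem, $d^{-1/2}/\log d\le|\zeta_0|\le d^{-1/2}\log d$ with probability tending to one. Since $|\lambda_t|\asymp|\zeta_t|/\rho$, (8) and (9) give by induction
$$|\zeta_t|=d^{-1/2+t\gamma+o(1)}\qquad(t\le T-1).$$
Indeed, $\Psi_t^\circ$ exceeds every other term in the recursion by a factor at least $d^{\gamma-o(1)}$.

Now $(T-1)\gamma<1/2<T\gamma$. Hence $|\lambda_{T-1}|\to\infty$, while $\zeta_{T-1}$ and all earlier $\lambda_r$ tend to zero. It follows that $|\zeta_T|\ge c$.

The conditional value of (3) after token 1 is $\log\cosh\zeta_T+O(\rho)$. Token 2 has the analogous expression, and tokens 3 and 4 contribute $O(\rho)$. So $\mathcal L_d\ge\mathcal L_u+c$.

At $d=\infty$, we have $\zeta_0=0$ and (8) is exact, so $\zeta_t=0$ for all $t$. The same holds for token 2. Hence $\mathcal L_\infty=\mathcal L_u+O(\rho)$. ∎

### B.4 Technical Results

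#### Proof of Lemma 2

Let $\mathcal F$ be the σ-field generated by the $E_i$ and the ranges of all the maps $S$. The $W_j$ and the ranges of the maps $S'$ are independent of $\mathcal F$.

If $v$ is $\mathcal F$-measurable, then $S'^*v=0$, so $\bar Av=Sv$. By induction, all initial forward vectors are $\mathcal F$-measurable. Thus $f_j=0$ and $p=u$.

The final $z_n$ is $E_{x_n}$ plus mutually orthogonal Gaussians from the ranges of the maps $S$. Their norms are at most $\sigma_o\sigma_v$ or $\sigma_2\sigma_1$. Hence $1\le\|z_n\|\le\Lambda$. The final normalizer $\nu(x)$ lies in an interval $[\nu_-,\nu_+]$ with $\nu_+/\nu_-\le\Lambda$ and $\nu_+\le C$.

Every backward vector $b$ has conditional mean zero given $\mathcal F$. This holds for the starting vector $\sum_ju_jW_j-W_y$, and it propagates:

- $b$ is orthogonal to all forward vectors. So (1) reduces to $b/\nu$, and the gradients of the attention weights vanish.
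- Multiplication by $\phi'$ preserves the property.
- $S^*b=0$, so $\bar A^*b=S'b$.

Each branch thus adds to the backward residual stream an element of the span of the ranges of the maps $S'$. Put
$$\Gamma_{ij}=\mathbb E_{\mathcal D}\big[\mathbf 1_{x_n=i}(u_j-\mathbf 1_{y=j})/\nu(x)\big].$$
We obtain
$$\alpha_ig_{i,0}^E=\sum_j\Gamma_{ij}W_j+Y_i,\qquad(\alpha_j+u_j)g_{j,0}^W=\sum_i\Gamma_{ij}E_i+Y_j',$$
where each remainder is a centered Gaussian independent of the displayed sum.

Finally, $\Gamma_{ij}=\alpha_iu_j/\nu'-\pi_{ij}/\nu''$ for some $\nu',\nu''\in[\nu_-,\nu_+]$. Hence $|\Gamma_{ij}|\ge\Delta_{ij}/\nu_+$, and the definition of $K$ gives the result. ∎

#### Proof of Lemma 3

The coupling in Step 3 adapts that of Reeves [10]. The removal of degeneracy by added noise follows [20].

**Step 1: moments.** Call *sources* the Gaussian inputs, the variables $Sx$ for queries $x$ to $\bar A$, and the variables $S'y$ for queries $y$ to $\bar A^*$. Since the depth is bounded and $\|\bar A\|_{\rm op}\le2$, their variances are at most $N^C$.

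We claim that each vector at $d=\infty$ is a function $F$ of the sources so far, with $\operatorname{Lip}(F)+|F(0)|\le N^C$. Pair layers preserve this property. For a matrix layer with $x=F(\text{sources})$ and $F$ smooth, Gaussian integration by parts gives
$$S'^*x=\sum_y\mathbb E\big[\partial F/\partial(S'y)\big]\,y.$$
The sum runs over earlier queries to $\bar A^*$, and its coefficients are at most $N^C$. For Lipschitz $F$, mollify and take a convergent subsequence of the coefficients. So $\bar Ax=Sx+S'^*x$ has the claimed form, and $\bar A^*$ is symmetric. The $L^4$ bound follows.

**Step 2: nondegeneracy.** Replace each query $x$ by $x+\kappa\xi$, with $0<\kappa\le1$ and a fresh standard Gaussian input $\xi$ for each query. The output changes by at most $N^C\kappa$ on $\mathcal G$, provided all $\|\xi\|\le2$. Step 1 applies to the modified program, which we use from now on. The letter $M$ denotes a bound $(N/\kappa)^C$, with $C$ allowed to increase.

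At $d=\infty$, let $v=\sum_kc_kx_k$ be a combination of the queries to one operator. For a query in the last layer involved, $\langle v,\xi_k\rangle=\kappa c_k$. Bound those coefficients, subtract those terms, and repeat. The depth is bounded, so $\max_k|c_k|\le M\|v\|$.

Order all queries consistently with the layers, and write $l\prec k$ when $l$ comes first. For each matrix, apply Gram–Schmidt to the queries to $\bar A$, obtaining $e_k$. Do the same for $\bar A^*$, obtaining $e_l'$. These vectors have $L^4$ norm at most $M$.

The variables $\gamma_k=Se_k$ and $\gamma_l'=S'e_l'$, together with the Gaussian inputs, are independent standard Gaussians. By induction, each query is a function of the inputs and the earlier $\gamma,\gamma'$, and
$$\bar Ae_k=\gamma_k+\sum_{l\prec k}\langle\gamma_l',e_k\rangle e_l'.\tag{10}$$
Indeed, if $w$ is orthogonal to the earlier $e_l'$, then $S'w$ is independent of $e_k$. A symmetric identity holds for $\bar A^*$.

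**Step 3: coupling.** Assume $d\ge M$. We construct $\hat\gamma_k,\hat\gamma_l'\in\mathbb R^d$ in query order. If $v\in\mathcal H$ is a function of the inputs and the variables treated so far, let $[v]\in\mathbb R^d$ be that function applied coordinatewise to their finite-width versions.

Obtain $\hat e_k$ by orthonormalizing $[e_k]$ against the earlier $\hat e$. If this is degenerate, take any unit vector orthogonal to them. Define $\hat e_l'$ in the same way. Let $\Pi$ project onto the span of $\{\hat e_l':l\prec k\}$, and set
$$\hat\gamma_k=(I-\Pi)\bar A\hat e_k+\Pi\xi_k',$$
with $\xi_k'$ a fresh standard Gaussian vector. Define $\hat\gamma_l'$ symmetrically.

We use the standard Gaussian conditioning fact [19, 6]. Given adaptive queries to independent Gaussian matrices and their answers, the block of each matrix between the orthogonal complements of its left and right queries keeps its original law. Hence $\hat\gamma_k$ is standard Gaussian and independent of the past. The coordinates of the vectors $[v]$ are therefore i.i.d. copies of the limiting variables, jointly.

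For $l\prec k$, orthogonality gives $\langle\bar A^*\hat e_l',\hat e_k\rangle=\langle\hat\gamma_l',\hat e_k\rangle$. Thus
$$\bar A\hat e_k=\hat\gamma_k+\sum_{l\prec k}\big(\langle\hat\gamma_l',\hat e_k\rangle-\langle\hat\gamma_k,\hat e_l'\rangle\big)\hat e_l'.\tag{11}$$

**Step 4: errors.** By Chebyshev's inequality, the following hold with probability at least $1-Md^{-1/2}$.

- Every added noise vector has norm at most 2.
- All inner products among the $[e],[e'],\hat\gamma,\hat\gamma'$ and $[P^\infty]$ are within $d^{-1/4}$ of their limits.
- Each pair layer, applied to $[X]$, is within $d^{-1/4}$ in norm of the bracket of its limiting output. To see this, condition on coordinate $a$. The other coordinates are i.i.d., so the mean squared error is at most $M/d$.

On this event, the Gram matrix of the $[e_k]$ is within $Md^{-1/4}$ of the identity. So $\|\hat e_k-[e_k]\|\le Md^{-1/4}$, and likewise for $e_l'$.

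Compare (10) and (11), using $\langle\gamma_k,e_l'\rangle=0$ for $l\prec k$. Every query then satisfies $\|\bar A[x]-[\bar Ax]\|\le Md^{-1/4}$, and likewise for $\bar A^*$. On $\mathcal G$, induction over the layers gives $\|P^d-[P^\infty]\|\le Md^{-1/4}$.

For the original program we conclude that
$$\big|\|P^d\|-\|P^\infty\|\big|\le N^C\kappa+Md^{-1/8}$$
on $\mathcal G$, except with probability $Md^{-1/2}$. Both norms are always at most $N^C$ on $\mathcal G$. Choose $\kappa$ as a sufficiently small negative power of $d$. The excluded case $d<M$ then forces $d\le N^C$, where the bound is trivial. ∎

#### Proof of Lemma 4

Approximate $X$ to accuracy $\delta$, append $\chi$ to the program, and apply Lemma 3 conditionally on the program. The total error is at most $2M\delta+(RM/\delta)^Cd^{-c}$.

Take $\delta$ to be a small negative power of $d$. The requirement $d\ge(R/\delta)^C$ can then fail only for $d\le R^{2C}$, where the claim is trivial.

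For a scalar, write $X=\|X+M\|-M$ with $M=R^C$. Finally, programs are Lipschitz in $\theta$, so
$$|X^\infty(\theta)-X^\infty(\theta')|\le2\delta+(R/\delta)^C|\theta-\theta'|.$$
Optimizing over $\delta$ gives the Hölder bound. ∎

#### Proof of Lemma 5

In this proof, *polynomial* means at most $(R/\delta)^C$. Running polynomially many programs in parallel keeps the depth bounded and the size polynomial. The entries of $\theta$ are inputs, and the initial token vectors are approximated by clipping.

**Rule 1.** We use Maurey's sampling argument [18]. Draw $\xi_1,\dots,\xi_k$ independently. Conditionally on the weights, on $\mathcal G$,
$$\mathbb E\Big\|\mathbb E_\xi X_\xi-\frac1k\sum_lX_{\xi_l}\Big\|^2\le\frac{R^{2C}}k.$$
Take $k$ polynomial and replace each sampled quantity by its program. The number of possible values of $\xi$ plays no role.

**Rule 2.** Approximate the arguments to accuracy $\delta/R^{C'}$ and append the function.

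**Rule 3.** First choose a program $P_Y$, with entries bounded by a polynomial $N_Y$. Then choose $P_X$ to accuracy $\delta/(2N_Y)$. For either kind of product, the error is at most
$$R^C|Y-P_Y|_d+N_Y|X-P_X|_d.$$
Multiplication has a polynomial Lipschitz constant once both factors are clipped at their known bounds.

**Rule 4.** If $P$ has size $N$ and accuracy $\delta/6$, then $\bar AP$ has accuracy $\delta/2$. It remains to bound its entries. Put $P'=\bar AP-\operatorname{clip}_M(\bar AP)$. The two parts of Lemma 3 give
$$|P'|_d\le N^C/M+N^Cd^{-c}.$$
This is at most $\delta/2$ for a polynomial $M$ and all $d$ above a polynomial threshold. The adjoint is identical.

**Rule 5.** Apply the sampling argument to $G_r$ in the $L^2$ space of pairs $(a,a')$. Replace the sampled factors by programs, in the order used in rule 3. This gives kernels $\hat G_r$ that are averages of polynomially many products of bounded programs, at any prescribed inverse-polynomial accuracy.

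Replacing $G_r$ by $\hat G_r$ and $X$ by $P_X$ changes the result by at most
$$C\sum_r\|G_r-\hat G_r\|_{L^2}\,\|X\|+C\|X-P_X\|,$$
because $Q_t^{\epsilon_H}$ is Lipschitz and bounded. After clipping the factors at their bounds, the new expression is one pair layer of polynomial size.

**Rule 6.** Choose $\tau=c\delta^2/R$. By (4) and (5), replacing $Q_t^0$ with $Q_t^\tau$ costs at most $\delta/2$ for all $d$ above a polynomial threshold. The function $Q_t^\tau$ is bounded and $C/\tau$-Lipschitz. Apply it to programs approximating $g_0,\dots,g_t$ to accuracy $c\tau\delta$. ∎
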